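# Private Evaluation Beyond the Convex Hull

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private black-box evaluator is given a dataset $S$ and a function $f$ with values in a finite set $\mathcal Y\subseteq\mathbb R^d$. It may inspect $f$ on the subsets of $S$ that omit at most $\lambda$ records. Afzali, Ashtiani and Smith showed that, with $\lambda$ polynomial in $d$, the output can be placed in the convex hull of these values. It is then no worse than the worst of them for every objective with a single peak.

We ask what is possible for objectives with $k$ peaks. Geometrically, for every union of $k$ convex sets that covers the values, the output should fall in that union with probability $1-\beta$. The evaluator is not told the union.

We show that this is achievable with no assumption on the convex pieces, and we determine the cost. For $k\ge2$, $\beta\le1/16$ and large worst-case domains, the optimal deletion depth under pure differential privacy is $(k/\beta)^{\Theta(d)}\log|\mathcal Y|/\varepsilon$. For fixed $d$, the exponent lies between $d$ and $d+5$. Thus a second peak already makes the cost exponential in the dimension. The lower bound extends to approximate privacy with small $\delta$, and to algorithms that know both $f$ and the objective. Under approximate privacy, we also replace $\log|\mathcal Y|$ by $2^{O(\log^*|\mathcal Y|)}$, with exponent $O(d^2)$.

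## 1 Introduction

Suppose an analyst hands a curator a program $f$ and asks for its value on a sensitive dataset $S$. The curator knows nothing about the sensitivity of $f$, yet must answer with differential privacy. Linder, Raskhodnikova, Smith and Steinke [LRSS25] solved this problem for real-valued $f$. Their algorithm runs $f$ on the *down-neighborhood*
$$N^\downarrow_\lambda(S)=\{T\subseteq S:|S\setminus T|\le\lambda\}$$
and returns a number between the smallest and largest results. We call $\lambda$ the *deletion depth* and $f(N^\downarrow_\lambda(S))$ the *image*.

Afzali, Ashtiani and Smith [AAS26] treated functions with values in a finite set $\mathcal Y\subseteq\mathbb R^d$. Their evaluators return a point in the convex hull of the image. Such a point belongs to every convex set that covers the image. Hence, for any quasi-concave objective, it is at least as good as the worst non-private answer, even though the evaluator never sees the objective.

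This reasoning stops working when the objective has a second peak.

**Example 1.1.** Let $f$ compute a leading unit eigenvector $v$. The direction may be stable under deletions while the sign chosen by the program is not. The image is then $\{v,-v\}$. Both points have quality $1$ under the objective $|\langle y,v\rangle|$, which is a maximum of two linear functions. The convex-hull guarantee permits the output $0$, whose quality is $0$.

Returning an actual element of the image would handle every objective. One can do this by identifying $\mathcal Y$ with the vertices of a simplex and applying [AAS26], but the depth is then polynomial in $|\mathcal Y|$. We therefore consider the following problem.

> Design a private black-box evaluator such that, for every union $G$ of $k$ convex sets with $G\supseteq f(N^\downarrow_\lambda(S))$, the output lies in $G$ with probability at least $1-\beta$. How large must $\lambda$ be?

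It is not clear in advance that a mild dependence on $|\mathcal Y|$ is possible. Helly's theorem, on which [AAS26] rests, fails for unions. Uniform convergence is also unavailable, since convex sets have infinite VC dimension. Indeed, for *differences* of two convex sets, pure privacy forces depth $|\mathcal Y|^{\Omega(1)}$ even in the plane (Section 6.3).

### 1.1 Our contributions and techniques

For unions, the dependence on $|\mathcal Y|$ turns out to be of the same kind as for a single convex set.

**Theorem 1.2 (Informal version of 2.3 and 2.4).** *The problem can be solved*

1. *with $(\varepsilon,0)$-privacy and $\lambda=O(k/\beta)^{d+5}\cdot\log|\mathcal Y|/\varepsilon$;*
2. *with $(\varepsilon,\delta)$-privacy and $\lambda=(k/\beta)^{O(d^2)}\cdot9^{\log^*|\mathcal Y|}\log^{3/2}(1/\delta)/\varepsilon$.*

The dependence on $d$ and $\beta$, however, must change as soon as $k=2$.

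**Theorem 1.3 (Informal version of 2.5).** *For $k\ge2$ and small $\beta$, pure privacy requires $\lambda\ge(k/\beta)^{\Omega(d)}\log|\mathcal Y|/\varepsilon$. For fixed $d$, it requires $\lambda=\Omega_d\big((k/\beta)^d\log|\mathcal Y|/\varepsilon\big)$. Under approximate privacy with small $\delta$, the same holds with $\min\{|\mathcal Y|,\varepsilon/\delta\}$ in place of $|\mathcal Y|$.*

The proofs have three parts.

*Rounding.* Our main geometric tool converts any distribution $\rho$ into a distribution $\rho^*$. The mass that $\rho^*$ gives to a union of $k$ convex sets is at least, up to a small loss, the mass that $\rho$ gives to some enclosing union of $k$ polyhedra with boundedly many facets. Rounding does not look at the data. The private part of the evaluator therefore only has to handle a class of finite VC dimension.

*Depth of a distribution.* We extend the depth function of [AAS26] from points to distributions, and select a deep distribution with small support. For approximate privacy, we first shrink $\mathcal Y$ to a set whose size does not depend on $|\mathcal Y|$. We do this by computing center points of a deep distribution that is never fixed. The algorithm maintains only the convex set of distributions consistent with its answers so far.

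*Rigid point sets.* For the lower bounds, we construct large point sets for which a few unions of convex sets force the output to equal an input point.

We leave open the exact exponent in $[d,d+5]$, and whether the $\log^*$ bound can be attained with exponent $O(d)$. Like those of [AAS26], our evaluators are not computationally efficient.

### 1.2 Related work

The closest work is [AAS26], which is the case $k=1$. It builds on one-dimensional evaluators [FDY22, LRSS25] and on private center points [BMNS19]; see also [KSS20]. We borrow its idea of measuring depth by deletions, and we use its quasi-concave optimizer as a subroutine. We know of no earlier evaluator for $k\ge2$ other than the simplex reduction above.

Unions of convex sets are well studied in discrete geometry, for instance in piercing problems [AK95, KS26]. Alon and Smorodinsky [AS26] proved Radon and Tverberg theorems for them by enclosing the pieces in polyhedra with few facets and applying VC theory. We use that idea too. Their polyhedra depend on the other sets from which a piece must be separated, whereas ours depend only on the piece and on $\rho$. The planar case of our first lower-bound construction is a flattened form of a polygonal configuration that Chen et al. [C+25] used for the same Radon problem.

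The inequality in our rounding theorem is in the spirit of the one-sided approximants of Bukh and Nivasch [BN17]. Mustafa and Ray [MR08] built weak nets from nets for polyhedra.

Several other ingredients are classical. These are the duality step of Alon and Kleitman [AK92], the leave-one-out argument for convex programs [GW01], the selection of a small synthetic database [BLR13], greedy weak nets [ABFK92], test sets [Mat92], Dudley's packing argument [Dud78], and packing lower bounds for privacy [HT10].

**Paper organization.** Section 2 gives the definition and the main theorems. Section 3 presents the rounding theorem, and Section 4 builds the evaluators. Section 5 contains the lower bounds, and Section 6 draws consequences. Standard tools and the longer proofs are in the appendices.

## 2 Private black-box evaluation with $k$ peaks

Datasets are finite multisets over a universe $\mathcal U$. Two datasets are neighbors if one arises from the other by adding a record. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for all neighbors $S,S'$ and all events $E$.

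We write $\mathrm{CH}$ for the convex hull and $\rho_Z$ for the empirical distribution of a list $Z$. Throughout, $\mathcal Y\subseteq\mathbb R^d$ is finite and public, $|\mathcal Y|\ge2$, $\varepsilon\in(0,1]$, $\beta\in(0,1/2]$ and $\delta\in[0,1/2)$. The letters $C$ and $c$ denote positive absolute constants.

**Definition 2.1 ($k$-convex set).** A set is *$k$-convex* if it is a union of at most $k$ compact convex sets.

Compactness loses nothing here. If arbitrary convex sets cover a finite image, each can be shrunk to the hull of the image points that it contains.

**Definition 2.2 (Evaluator for $k$ peaks).** An $(\varepsilon,\delta)$-DP *$(\lambda,\beta,k)$-evaluator* receives $S$ and oracle access to $f:\mathcal U^*\to\mathcal Y$, and outputs $\hat y\in\mathbb R^d$. For every $f$, it must satisfy the following.

- It is $(\varepsilon,\delta)$-DP as a function of $S$.
- On every run, its queries lie in $N^\downarrow_\lambda(S)$.
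- For every $S$ and every $k$-convex $G\supseteq f(N^\downarrow_\lambda(S))$, we have $\Pr[\hat y\in G]\ge1-\beta$.

For $k=1$, this is equivalent to the definition in [AAS26].

**Theorem 2.3 (Pure-DP evaluator).** *There is an $(\varepsilon,0)$-DP $(\lambda,\beta,k)$-evaluator with*
$$\lambda\le\Big(\frac{Ck}{\beta}\Big)^{d+5}\,\frac{\log|\mathcal Y|}{\varepsilon}.$$

**Theorem 2.4 (Approximate-DP evaluator).** *For $\delta>0$, there is an $(\varepsilon,\delta)$-DP $(\lambda,\beta,k)$-evaluator with*
$$\lambda\le\Big(\frac k\beta\Big)^{Cd^2}\,9^{\log^*|\mathcal Y|}\,\frac{\log^{3/2}(1/\delta)}{\varepsilon}.$$

**Theorem 2.5 (Lower bound).** *Let $k\ge2$, let $N$ be an integer, and assume $L:=\min\{N,\varepsilon/\delta\}\ge e^{12}$, where $L=N$ if $\delta=0$. Suppose that either*

*(a) $\beta\le\frac1{4d}$ and $n=\big(\frac{k}{16d\beta}\big)^d$, or*

*(b) $\beta\le\frac1{16}$ and $n=(k/\beta)^{cd}$.*

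*Then there is a domain $\mathcal Y\subseteq\mathbb R^d$ of size $N$ such that, with $\mathcal U=\mathcal Y$, every $(\varepsilon,\delta)$-DP $(\lambda,\beta,k)$-evaluator has*
$$\lambda\ge\min\{n,\lfloor L^{1/4}\rfloor\}\cdot\frac{\ln L}{4\varepsilon}.$$

## 3 Rounding from polyhedra to convex sets

In Sections 3 and 4, all distributions have finite support. Set
$$\alpha=\frac\beta7,\qquad F=\left\lceil\frac{2(d+1)}{\alpha}\Big(\frac{2e(k+1)}{\alpha}\Big)^{d+1}\right\rceil.$$

**Definition 3.1 (Simple set).** A set is *simple* if it is a union of $k$ polyhedra, each an intersection of at most $F$ closed halfspaces.

**Theorem 3.2 (Rounding).** *For every distribution $\rho$ on $\mathbb R^d$, there is a distribution $\rho^*$ on $\mathbb R^d$ with the following property. Every $k$-convex set $G$ is contained in a simple set $G'$ such that*
$$\rho^*(G)\ge\rho(G')-\alpha.$$

The distribution $\rho$ itself would not do. Its points could all lie just outside $G$, in such a way that $F$ halfspaces cut off only a small fraction of them. The rounding must move mass inward for all $G$ at once.

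To describe where the mass goes, let $Z$ be the support of $\rho$. For $P\subseteq Z$, define
$$\operatorname{core}(P)=\bigcap_{E\subseteq Z:\ \rho(E)<1/F}\mathrm{CH}(P\setminus E).$$

**Claim 3.3.** *Every compact convex set $K$ lies in an intersection $\Pi$ of at most $F$ closed halfspaces such that $\operatorname{core}(\Pi\cap Z)\subseteq K$.*

**Claim 3.4.** *If $\rho(P_1\cap\dots\cap P_j)\ge(d+1)/F$, then the cores of $P_1,\dots,P_j$ have a common point.*

We take $\rho^*$ to be an optimal strategy in a game where one player names $k$ subsets of $Z$ and the other tries to hit one of their cores. The proofs are in Appendix B.

## 4 Black-box evaluation using deep distributions

By Theorem 3.2, it is enough to find a distribution that gives large mass to every *simple* set covering the image. We measure how robustly a distribution has this property. Fix $f$ and $\lambda$.

**Definition 4.1 (Depth of a distribution).** For $0\le t\le\lambda$, a set $G$ is *$t$-admissible for $S$* if there is a *witness* $U\in N^\downarrow_t(S)$ such that
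$$f(T)\in G\quad\text{for all }T\in N^\downarrow_{\lambda-t}(S)\text{ with }T\subseteq U.$$
For a distribution $\mu$ on $\mathcal Y$, let $\operatorname{depth}_\gamma(S,\mu)$ be the number of $t\in\{0,\dots,\lambda\}$ such that $\mu(G)\ge1-\gamma$ for every simple $t$-admissible $G$.

Depth is determined by the values of $f$ on $N^\downarrow_\lambda(S)$. Our algorithms access the data only through depth, so they obey the query restriction. Because the radius $\lambda-t$ shrinks as $t$ grows, no private estimate of $|S|$ is needed.

**Claim 4.2.** *The function $\operatorname{depth}_\gamma(\cdot,\mu)$ has sensitivity at most $1$. The sets $\{\mu:\operatorname{depth}_\gamma(S,\mu)\ge j\}$ are convex. If $\operatorname{depth}_\gamma(S,\mu)\ge1$, then $\mu(G)\ge1-\gamma$ for every simple $G\supseteq f(N^\downarrow_\lambda(S))$.*

Let $s$ and $r$ be the list lengths given by the sampling theorem (Theorem A.4) for $V=(d+1)kF$ and $V=d\log_2(4kF)$, respectively. Since $kF\le C^d(k/\beta)^{d+2}$, we have
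$$s\le C^d(k/\beta)^{d+3}\log(k/\beta),\qquad r\le C^d\beta^{-1}\log^2(k/\beta).\tag{4.1}$$

**Lemma 4.3.** *For every $S$ and $f$, some distribution $\mu$ on $\mathcal Y$ has $\operatorname{depth}_\alpha(S,\mu)\ge\lambda/(r+1)$.*

Claim 4.2 and Lemma 4.3 are proved in Appendix C.

### 4.1 Pure differential privacy

> **Algorithm 1: Select and Round**
>
> **Input:** $S$, $f$, $\lambda$, a public set $\mathcal Y'\subseteq\mathcal Y$, and $\varepsilon_0>0$.
>
> 1. Choose $Z\in(\mathcal Y')^s$ by the exponential mechanism, with privacy parameter $\varepsilon_0$ and quality $\operatorname{depth}_{5\alpha}(S,\rho_Z)$.
> 2. Return a sample from the rounding $\rho_Z^*$, which is fixed in advance for each $Z$.

**Lemma 4.4.** *Algorithm 1 is $(\varepsilon_0,0)$-DP. Let $\beta_0\in(0,1)$, and suppose that some distribution $\mu$ on $\mathcal Y'$ has*
$$\operatorname{depth}_{2\alpha}(S,\mu)\ge1+\frac{2\ln(|\mathcal Y'|^s/\beta_0)}{\varepsilon_0}.$$
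*Then each $k$-convex $G\supseteq f(N^\downarrow_\lambda(S))$ contains the output with probability at least $1-6\alpha-\beta_0$.*

*Proof.* Privacy follows from Claim 4.2, since step 2 is post-processing.

By fact (G1) in Appendix A, complements of simple sets cut out at most $(n+1)^{(d+1)kF}$ subsets of any $n$ points. Theorem A.4 gives a list $Z_0\in(\mathcal Y')^s$ with $1-\rho_{Z_0}(G')\le2(1-\mu(G'))+\alpha$ for all simple $G'$. Hence $\operatorname{depth}_{5\alpha}(S,\rho_{Z_0})\ge\operatorname{depth}_{2\alpha}(S,\mu)$.

By Theorem A.1, the selected list $Z$ has quality at least $1$ with probability at least $1-\beta_0$. Assume that it does, and let $G'\supseteq G$ be the simple set from Theorem 3.2. It covers the image, so $\rho_Z(G')\ge1-5\alpha$. Therefore $\rho^*_Z(G)\ge1-6\alpha$. ∎

*Proof of Theorem 2.3.* Run Algorithm 1 with $\mathcal Y'=\mathcal Y$, $\varepsilon_0=\varepsilon$ and
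$$\lambda=\big\lceil(r+1)\big(1+2\ln(|\mathcal Y|^s/\alpha)/\varepsilon\big)\big\rceil.$$
Since $\operatorname{depth}_{2\alpha}\ge\operatorname{depth}_\alpha$, Lemma 4.3 supplies the hypothesis of Lemma 4.4 with $\beta_0=\alpha$. The failure probability is at most $7\alpha=\beta$. Finally, $\lambda=O(rs\log|\mathcal Y|/\varepsilon)$, and (4.1) gives the stated bound. ∎

### 4.2 Approximate differential privacy

Algorithm 1 pays for the size of $\mathcal Y'$. We now privately find a small $\mathcal Y'$ that still supports a deep distribution. Set
$$\theta=\frac{\alpha}{kF(d+1)^2},\qquad\tau=\frac{\theta}{(d+1)^2},\qquad R=\Big\lceil\frac{10(d+1)}{\tau}\Big\rceil^{4d+4}.$$

A *wedge* is a set $\{x:\ell(x)>0>\ell'(x)\}$, where $\ell$ and $\ell'$ are nonconstant affine functions. For a finite set $W$ that affinely spans $\mathbb R^d$, we use the following notation.

- $\Phi(W)$ is the set of affine functions with unit gradient that vanish on $d$ affinely independent points of $W$. It has at most $2|W|^d$ members.
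- $\mathcal B(W)$ is the set of wedges with $\ell,\ell'\in\Phi(W)$ that contain no point of $W$.
- Two points of $\mathcal Y$ are equivalent if every function in $\Phi(W)$ has the same sign on both. The map $\pi_W:\mathcal Y\to\mathcal Y$ sends each point to a fixed representative of its class.

If all the wedges in $\mathcal B(W)$ are light, then moving points to their representatives does little harm.

**Lemma 4.5.** *If $\mu(B)\le\theta$ for all $B\in\mathcal B(W)$, then the pushforward $\mu'$ of $\mu$ under $\pi_W$ satisfies $\operatorname{depth}_{2\alpha}(S,\mu')\ge\operatorname{depth}_\alpha(S,\mu)$.*

If some wedge is heavy, we add a center point of that wedge to $W$. For a set $\mathcal P$ of distributions on $\mathcal Y$, let $D(S,\mathcal P)=\max_{\mu\in\mathcal P}\operatorname{depth}_\alpha(S,\mu)$, with $D(S,\emptyset)=0$. For public $\mathcal P$, this has sensitivity at most $1$. Define also
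$$\mathcal P[B,y,w]=\{\mu\in\mathcal P:\ \mu(B\cap H)\ge w\text{ for every closed halfspace }H\ni y\}.$$
This set is convex whenever $\mathcal P$ is.

**Lemma 4.6.** *Let $B$ be a public wedge, and let $\mathcal P$ be a public convex set of distributions with $\mu(B)\ge\theta$ for all $\mu\in\mathcal P$. There is an $(\varepsilon_0,\delta_0)$-DP algorithm that, with probability at least $1-\beta_0$, outputs a point $y$ with*
$$D(S,\mathcal P[B,y,\tau])\ge D(S,\mathcal P)-\Delta_{\rm QCO}.$$
*Here $\Delta_{\rm QCO}$ is the error of Theorem A.2 on the domain $\tilde{\mathcal Y}$ of Lemma A.3.*

The next lemma bounds the number of center points that we can add.

**Lemma 4.7.** *There do not exist a distribution $\mu$ and wedges $B_1,\dots,B_R$ with $\mu(B_i\setminus B_j)\ge\tau$ for all $i<j$.*

> **Algorithm 2: Approximate-DP Evaluator**
>
> **Input:** $S$, $f$, $\lambda$, $\varepsilon$ and $\delta$.
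>
> 1. Set $(\varepsilon_0,\delta_0,\beta_0)=(\varepsilon,\delta,\alpha)/(2R+1)$ and $W=\{0,e_1,\dots,e_d\}$. Let $\mathcal P$ be the set of all distributions on $\mathcal Y$.
> 2. Repeat at most $R$ times:
>    - Let $\mathcal P_\bot=\{\mu\in\mathcal P:\mu(B)\le\theta\text{ for all }B\in\mathcal B(W)\}$. For $B\in\mathcal B(W)$, let $\mathcal P_B=\{\mu\in\mathcal P:\mu(B)\ge\theta\}$.
>    - Choose $o\in\{\bot\}\cup\mathcal B(W)$ by the exponential mechanism, with parameter $\varepsilon_0$ and quality $D(S,\mathcal P_o)$.
>    - If $o=\bot$, leave the loop.
>    - If $o=B$, obtain $y$ by applying Lemma 4.6 to $B$ and $\mathcal P_B$. Add $y$ to $W$, and replace $\mathcal P$ by $\mathcal P_B[B,y,\tau]$.
> 3. Run Algorithm 1 with $\mathcal Y'=\pi_W(\mathcal Y)$ and $\varepsilon_0$.

Appendix C proves the three lemmas and shows that Algorithm 2 satisfies Theorem 2.4.

## 5 Lower bounds

Fix $k\ge2$ and $\beta$. A *transversal* of a family of disjoint segments is a set consisting of one point from each.

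**Definition 5.1 (Rigid family).** A finite family of pairwise disjoint, nondegenerate segments in $\mathbb R^d$ is *rigid* if every transversal $X$ has the following property. If a Borel probability measure $\nu$ has $\nu(G)\ge1-\beta$ for all $k$-convex $G\supseteq X$, then $\nu(X)\ge1/2$.

When the image lies in a transversal of a rigid family, the evaluator must reveal one of its points exactly. Privacy allows this only if each point is backed by many records.

**Lemma 5.2.** *If $\mathbb R^d$ contains a rigid family of at least $n$ segments, then the conclusion of Theorem 2.5 holds for this $n$.*

We give two constructions. The first is a hierarchy of faces. The points are split among $q$ faces of their convex hull, the points of each face are split among $q$ smaller faces, and so on, down to edges with $q$ points each. One union of convex sets can test all the faces at a given level at once.

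**Lemma 5.3.** *If $\beta\le1/(4d)$, then there is a rigid family of $q^d$ segments, where $q=(k-1)\lfloor1/(4d\beta)\rfloor$.*

This construction needs every level to succeed, which costs a factor of $d$ in the base. The second construction uses an error-correcting code to tolerate a constant fraction of failures.

**Lemma 5.4.** *If $\beta\le1/16$, then there is a rigid family of at least $(k/\beta)^{cd}$ segments.*

In Lemma 5.3 we have $q\ge k/(16d\beta)$, so the three lemmas imply Theorem 2.5. They are proved in Appendix D.

## 6 Instantiations

### 6.1 User-level optimization with $k$ peaks

**Corollary 6.1.** *Let $\hat y$ be the output of a $(\lambda,\beta,k)$-evaluator on $S$ and $f$. If $\mathcal Q(S,\cdot)$ is a maximum of $k$ quasi-concave functions, then with probability at least $1-\beta$,*
$$\mathcal Q(S,\hat y)\ge\min_{T\in N^\downarrow_\lambda(S)}\mathcal Q(S,f(T)).\tag{6.1}$$

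*Proof.* The points that satisfy (6.1) form a union of $k$ convex sets covering the image. As noted after Definition 2.1, this union contains a $k$-convex set that covers the image. ∎

The corollary covers objectives with a sign symmetry, as in Example 1.1. After negation, it also covers any loss that is the minimum of $k$ convex losses. No bound on the sensitivity or range of $\mathcal Q$ is used, so a record may be a user's entire collection of data. This extends the basic optimization guarantee of [AAS26] from one peak to $k$.

### 6.2 Knowing the objective does not help

The proof of Lemma 5.2 uses one fixed function $f$ and never uses the query restriction. We can fix the objective as well.

Add to $\mathcal U$ a record naming each nonempty $k$-convex set, and let $f$ ignore these records. If $S$ contains exactly one of them, naming $G$, put $\mathcal Q(S,y)=-\operatorname{dist}(y,G)$. Otherwise put $\mathcal Q(S,y)=0$. In both cases, $\mathcal Q(S,\cdot)$ is a maximum of $k$ concave functions.

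Suppose that an $(\varepsilon,\delta)$-DP algorithm designed for this $f$ and $\mathcal Q$ achieves (6.1) with probability $1-\beta'$. Take a dataset $S_X$ from the proof of Lemma 5.2 and a $k$-convex $G\supseteq X$. When the record naming $G$ is added to $S_X$, the output lies in $G$ with probability at least $1-\beta'$. By privacy, on $S_X$ itself it lies in $G$ with probability at least $1-e^\varepsilon\beta'-\delta$. Hence the bounds of Theorem 2.5 apply with $\beta=e^\varepsilon\beta'+\delta$.

### 6.3 Differences of convex sets

Every finite subset $X$ of a circle equals $\mathrm{CH}(X)$ minus the open disk. Suppose that Definition 2.2 were imposed for differences of two convex sets. Then any number of disjoint arcs could replace the rigid family in the proof of Lemma 5.2. This would give $\lambda\ge\lfloor L^{1/4}\rfloor\ln L/(4\varepsilon)$ already for $d=2$. Thus Theorems 2.3 and 2.4 do not extend to general Boolean combinations of convex sets.

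## AI Disclosure

An AI model produced the results and the text of this paper. The proofs have not been independently verified.

## A Preliminaries

### A.1 Privacy tool-box

Privacy parameters add under adaptive composition. We also use group privacy: if $S'$ is obtained from $S$ by deleting $m$ records, then
$$\Pr[\mathcal A(S)\in E]\le e^{\varepsilon m}\big(\Pr[\mathcal A(S')\in E]+\delta/\varepsilon\big).\tag{A.1}$$

**Theorem A.1 (Exponential mechanism [MT07]).** *Given $M$ candidates and a quality function of sensitivity at most $1$, there is an $(\varepsilon_0,0)$-DP algorithm that selects a candidate whose quality is within $2\ln(M/\beta_0)/\varepsilon_0$ of the best, with probability at least $1-\beta_0$.*

**Theorem A.2 (Private quasi-concave optimization [AAS26, Section 3]).** *Let $\varepsilon_0,\delta_0,\beta_0\in(0,1/2)$, and let $\mathcal V\subseteq\mathbb R^d$ be finite with $|\mathcal V|\ge2$. Let $Q:\mathcal U^*\times\mathcal V\to\mathbb R$ have sensitivity at most $1$. Assume that $Q(S,v)\ge\min_{u\in A}Q(S,u)$ whenever $A\subseteq\mathcal V$ and $v\in\mathcal V\cap\mathrm{CH}(A)$. Then there is an $(\varepsilon_0,\delta_0)$-DP algorithm that reads only $Q(S,\cdot)$ and, with probability at least $1-\beta_0$, outputs a point of*
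$$\mathrm{CH}\{v\in\mathcal V:Q(S,v)\ge\max Q(S,\cdot)-\Delta_{\rm QCO}\},$$
*where*
$$\Delta_{\rm QCO}=Cd^{1.5}\,\frac{8^{\log^*|\mathcal V|}\log^*|\mathcal V|\sqrt{\log(1/\delta_0)}}{\varepsilon_0}\,\log\frac{d\log^*|\mathcal V|}{\beta_0\delta_0}.$$

In [AAS26], the conclusion is phrased through the canonical extension of $Q$ to $\mathrm{CH}(\mathcal V)$. The statement above unpacks that definition.

In this form, the quasi-concavity assumption can be dropped. Replace $Q$ by
$$\bar Q(S,v)=\max_{A\subseteq\mathcal V:\ v\in\mathrm{CH}(A)}\ \min_{u\in A}Q(S,u).$$
This function is quasi-concave and has sensitivity at most $1$. It has the same maximum as $Q$, and its superlevel sets have the same convex hulls as those of $Q$.

**Lemma A.3 (Domain extension [AAS26, Section 4]).** *There is a finite set $\tilde{\mathcal Y}\supseteq\mathcal Y$ with $\log^*|\tilde{\mathcal Y}|\le\log^*|\mathcal Y|+2$ that meets every nonempty intersection of convex hulls of subsets of $\mathcal Y$.*

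### A.2 Convexity and sampling

We use the theorems of Helly and Carathéodory, the minimax theorem for finite games, and two standard counts.

**(G1)** Halfspaces in $\mathbb R^d$, open or closed, cut out at most $(n+1)^{d+1}$ subsets of any $n$ points.

**(G2)** Any $n$ affine functions on $\mathbb R^d$ realize at most $(2n+1)^d$ sign vectors.

**Theorem A.4 (Relative Vapnik–Chervonenkis bound; see [BBL05, Section 5]).** *Let $V\ge1$, and let $\mathcal R$ be a family of sets that cuts out at most $(n+1)^V$ subsets of any $n$ points, for every $n$. Let $\mu$ be a finitely supported distribution, and let $\alpha\in(0,1/2)$. Then there is a list $Z$ of $\lceil CV\alpha^{-1}\log(V/\alpha)\rceil$ points from the support of $\mu$ such that, for all $A\in\mathcal R$,*
$$\rho_Z(A)\le2\mu(A)+\alpha\qquad\text{and}\qquad\mu(A)\le2\rho_Z(A)+\alpha.$$

## B Omitted proofs from Section 3

**Proof of Claim 3.3.** Start with $\Pi=\mathbb R^d$. While some closed halfspace $H\supseteq K$ has $\rho(\Pi\setminus H)\ge1/F$, replace $\Pi$ by $\Pi\cap H$. Each step removes mass at least $1/F$, so there are at most $F$ steps.

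At the end, let $P=\Pi\cap Z$. For every closed halfspace $H\supseteq K$, we have $\rho(P\setminus H)<1/F$, and hence $\operatorname{core}(P)\subseteq\mathrm{CH}(P\cap H)\subseteq H$. The intersection of all such $H$ is $K$. ∎

**Proof of Claim 3.4.** Consider the finitely many sets $P_i\setminus E$ with $\rho(E)<1/F$. Any $d+1$ of them share a point, because the removed sets have total mass less than $(d+1)/F$. By Helly's theorem, all of their convex hulls share a point. ∎

**Proof of Theorem 3.2.** One player chooses $y\in\mathbb R^d$, and the other chooses a tuple $\mathbf P=(P_1,\dots,P_k)$ of subsets of $Z$. The first player receives
$$g(y,\mathbf P)=\mathbf 1\Big[y\in\bigcup_j\operatorname{core}(P_j)\Big]-\rho\Big(\bigcup_jP_j\Big).$$
There are finitely many tuples, and hence finitely many distinct functions $g(y,\cdot)$. So this is a finite game.

It suffices to show that its value is at least $-\alpha$. Indeed, let $\rho^*$ be an optimal strategy of the first player. Given a $k$-convex set $G$, apply Claim 3.3 to its pieces to obtain $\Pi_1,\dots,\Pi_k$, and let $G'=\bigcup_j\Pi_j$. Playing $\rho^*$ against $(\Pi_1\cap Z,\dots,\Pi_k\cap Z)$ gives $\rho^*(G)\ge\rho(G')-\alpha$.

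By the minimax theorem, we may fix a distribution $\Gamma$ on tuples and look for a good response. Let $m=\lceil2d/\alpha\rceil$, so that $d+1\le m\le2(d+1)/\alpha$. Draw $x\sim\rho$ and $\mathbf P^1,\dots,\mathbf P^m\sim\Gamma$, all independently. Let $A_i$ be the first set in $\mathbf P^i$ that contains $x$, or $A_i=Z$ if there is none. Thus $x\in A_i$ always holds. Put $K_i=\operatorname{core}(A_i)$, and let $\mathcal E$ be the event that $K_1\cap\dots\cap K_m\ne\emptyset$.

*Step 1: $\Pr[\mathcal E]\ge1-\alpha/2$.* Condition on the tuples. If $\mathcal E$ fails, then by Helly's theorem some $d+1$ of the $K_i$ have no common point. The number of ways to choose $d+1$ indices, together with a possible value of $A_i$ for each, is at most
$$\binom m{d+1}(k+1)^{d+1}\le\Big(\frac{2e(k+1)}\alpha\Big)^{d+1}.$$
Consider a choice whose cores have no common point. It can occur only if $x$ lies in all the chosen sets. By Claim 3.4, this has probability less than $(d+1)/F$. A union bound and the definition of $F$ complete the step.

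*Step 2: leaving one out.* Let $y_i$ be the point of least Euclidean norm in $\bigcap_{l\ne i}K_l$, or the origin if this set is empty. We claim that, on $\mathcal E$, we have $y_i\in K_i$ for all but at most $d$ indices $i$.

Let $y^*$ be the point of least norm in $\bigcap_lK_l$, and let $O=\{y:\|y\|<\|y^*\|\}$. The convex sets $O,K_1,\dots,K_m$ have no common point. By Helly's theorem, some subfamily of at most $d+1$ of them has none. This subfamily includes $O$, so it includes at most $d$ of the $K_l$. If $K_i$ is not among them, then $\bigcap_{l\ne i}K_l$ misses $O$ and contains $y^*$. Its point of least norm is unique, so $y_i=y^*\in K_i$.

*Step 3: the response.* The indices play symmetric roles, so Steps 1 and 2 give
$$\Pr[y_m\notin K_m]\le\frac\alpha2+\frac dm\le\alpha.$$
If $x\in\bigcup_jP^m_j$ and $y_m\in K_m$, then $y_m\in\bigcup_j\operatorname{core}(P^m_j)$. Since $x$ is independent of $\mathbf P^m$, the event $x\in\bigcup_jP^m_j$ has probability $\mathbb E\,\rho(\bigcup_jP^m_j)$. It follows that $\mathbb E\,g(y_m,\mathbf P^m)\ge-\alpha$.

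Finally, $y_m$ is a function of $x,\mathbf P^1,\dots,\mathbf P^{m-1}$, so it is independent of $\mathbf P^m$. Its law is therefore a response to $\Gamma$ with payoff at least $-\alpha$. ∎

## C Omitted proofs from Section 4

**Proof of Claim 4.2.** For $t<\lambda$, a $t$-admissible set is also $(t+1)$-admissible, with the same witness. So for $1\le j\le\lambda+1$, we have $\operatorname{depth}_\gamma(S,\mu)\ge j$ exactly when $\mu(G)\ge1-\gamma$ for all simple $(j-1)$-admissible $G$. These constraints are linear in $\mu$, which proves convexity. A set is $0$-admissible exactly when it covers the image, which proves the last assertion.

For sensitivity, let $S$ and $S'$ be neighbors, and let $G$ be $t$-admissible for $S$ with witness $U$, where $t<\lambda$. Then $U'=U\cap S'$ belongs to $N^\downarrow_{t+1}(S')$. If $T\subseteq U'$ and $|S'|-|T|\le\lambda-t-1$, then $T\subseteq U$ and $|S|-|T|\le\lambda-t$, so $f(T)\in G$. Thus $G$ is $(t+1)$-admissible for $S'$.

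It follows that $\operatorname{depth}_\gamma(S,\mu)\ge\operatorname{depth}_\gamma(S',\mu)-1$. The argument is symmetric in $S$ and $S'$. ∎

**Proof of Lemma 4.3.** Let $t=\lfloor\lambda/(r+1)\rfloor$. Let $\mathcal G$ contain one simple $t$-admissible set for each subset of $\mathcal Y$ that such sets cut out. We show that some $\mu$ on $\mathcal Y$ has $\mu(G)\ge1-\alpha$ for all $G\in\mathcal G$. Its depth is then at least $t+1$.

By the minimax theorem, it suffices to find, for each distribution $\Gamma$ on $\mathcal G$, a point $y\in\mathcal Y$ with $\Gamma(A_y)\le\alpha$, where $A_y=\{G\in\mathcal G:y\notin G\}$. Any $n$ simple sets are described by at most $nkF$ affine functions. By (G2), the sets $A_y$ therefore cut out at most
$$(2nkF+1)^d\le(n+1)^{d\log_2(4kF)}$$
subsets of any $n$ members of $\mathcal G$. By Theorem A.4, there are $G_1,\dots,G_r\in\mathcal G$ such that every $y\in\mathcal Y\cap G_1\cap\dots\cap G_r$ has $\Gamma(A_y)\le\alpha$.

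Let $U_1,\dots,U_r$ be their witnesses, and put $T=\bigcap_iU_i$. Then $|S\setminus T|\le rt\le\lambda-t$. So $y=f(T)$ lies in every $G_i$. ∎

**Proof of Lemma 4.5.** Fix a closed halfspace $H=\{\ell\ge0\}$. Consider the cone of affine functions that are nonnegative on $W\cap H$ and nonpositive on $W\setminus H$. It is a polyhedral cone in a space of dimension $d+1$, and it contains $\ell$. It is pointed because $W$ affinely spans $\mathbb R^d$.

Each extreme ray of this cone has $d$ linearly independent tight constraints, so it is spanned by a member of $\Phi(W)$. By Carathéodory's theorem for cones, $\ell$ is a positive combination of at most $d+1$ such members $\ell_i$. No two of them have strictly opposite signs at a point of $W$. Hence each wedge $\{\ell_i>0>\ell_j\}$ belongs to $\mathcal B(W)$.

Suppose that $x\in\mathcal Y\cap H$ and $\pi_W(x)\notin H$. Then some $\ell_j$ is negative at $\pi_W(x)$, and hence at $x$. Since $\ell(x)\ge0$, some $\ell_i$ is positive at $x$. So $x$ lies in one of these wedges, and the set of such $x$ has mass at most $(d+1)^2\theta$.

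A simple set $G$ is built from at most $kF$ closed halfspaces by unions and intersections. A point can leave $G$ only by leaving one of them. Therefore $\mu'(G)\ge\mu(G)-kF(d+1)^2\theta=\mu(G)-\alpha$, and the lemma follows. ∎

**Proof of Lemma 4.6.** Put $w=\theta/(d+1)$. For $v\in\tilde{\mathcal Y}$, let $Q(S,v)=D(S,\mathcal P[B,v,w])$. This function has sensitivity at most $1$. Let $y$ be the output of Theorem A.2 for $Q$, in the form that does not require quasi-concavity.

We first check that every $\mu\in\mathcal P$ belongs to some $\mathcal P[B,v,w]$. Consider the sets $P\subseteq\mathcal Y$ with $\mu(B\setminus P)<w$. Any $d+1$ of them intersect, because $\mu(B)\ge\theta$. By Helly's theorem and Lemma A.3, some $v\in\tilde{\mathcal Y}$ lies in all of their hulls. If a closed halfspace $H\ni v$ had $\mu(B\cap H)<w$, then $\mathcal Y\setminus H$ would be one of these sets, although its hull misses $v$. So $\mu\in\mathcal P[B,v,w]$. Consequently, $\max_vQ(S,v)=D(S,\mathcal P)$.

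Let $j=D(S,\mathcal P)-\Delta_{\rm QCO}$. We may assume that $j>0$. With probability at least $1-\beta_0$, Carathéodory's theorem gives $y\in\mathrm{CH}\{v_0,\dots,v_d\}$ with $Q(S,v_i)\ge j$ for all $i$. Choose $\mu_i\in\mathcal P[B,v_i,w]$ of depth at least $j$, and let $\bar\mu$ be their average.

By convexity, $\bar\mu\in\mathcal P$ and $\operatorname{depth}_\alpha(S,\bar\mu)\ge j$. Every closed halfspace $H\ni y$ contains some $v_i$, so $\bar\mu(B\cap H)\ge w/(d+1)=\tau$. Hence $\bar\mu\in\mathcal P[B,y,\tau]$. ∎

**Proof of Lemma 4.7.** Suppose that they exist, and draw $n=\lceil2\ln R/\tau\rceil$ independent points from $\mu$. Since $\binom R2e^{-\tau n}<1$, some outcome meets $B_i\setminus B_j$ for all $i<j$. The wedges then cut out $R$ different subsets of the sample. By (G1),
$$R\le(n+1)^{2d+2}\le(2+2\ln R/\tau)^{2d+2}.$$
With $x=\lceil10(d+1)/\tau\rceil$, this gives $x^2\le2+8(d+1)\ln x/\tau\le2+0.8x^2$. That is false, since $x\ge20$. ∎

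**Proof of Theorem 2.4.** Algorithm 2 runs at most $2R+1$ mechanisms. The sets $W$ and $\mathcal P$ are functions of the earlier outputs, so each mechanism is $(\varepsilon_0,\delta_0)$-DP given those outputs. Composition yields $(\varepsilon,\delta)$-DP.

At all times, $|W|\le R+d+1$ and $|\mathcal B(W)|\le4|W|^{2d}$. By (G2), $|\pi_W(\mathcal Y)|\le(4|W|^d+1)^d$. Also, $R$ and $s$ are at most $(k/\beta)^{O(d^2)}$. So, at failure probability $\beta_0$, the errors of all these mechanisms are bounded by a single number
$$\Delta=(k/\beta)^{O(d^2)}\,9^{\log^*|\mathcal Y|}\log^{3/2}(1/\delta)/\varepsilon,$$
which does not depend on $\lambda$. Set $\lambda=\lceil(r+1)((2R+1)\Delta+1)\rceil$. This satisfies the stated bound.

By Lemma 4.3, initially $D(S,\mathcal P)\ge(2R+1)\Delta+1$. With probability at least $1-2R\beta_0$, every mechanism in the loop meets its error bound. Assume that this happens. The sets $\mathcal P_o$ cover $\mathcal P$, so a selection loses at most $\Delta$. A call to Lemma 4.6 also loses at most $\Delta$. Hence every set of distributions chosen in the loop contains a member of depth at least $\Delta+1$.

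Suppose that $\bot$ is never chosen. Let $B_1,\dots,B_R$ and $y_1,\dots,y_R$ be the wedges and points produced, and take any $\mu$ in the final set $\mathcal P$. For $i<j$, the point $y_i$ is in $W$ when $B_j$ is chosen, so $y_i\notin B_j$. The complement of $B_j$ is a union of two closed halfspaces, and one of them, $H$, contains $y_i$. Then $\mu(B_i\setminus B_j)\ge\mu(B_i\cap H)\ge\tau$. This contradicts Lemma 4.7.

So the loop ends with $\bot$, and some $\mu\in\mathcal P_\bot$ has $\operatorname{depth}_\alpha(S,\mu)\ge\Delta+1$. By Lemma 4.5, its pushforward satisfies the hypothesis of Lemma 4.4 on $\mathcal Y'=\pi_W(\mathcal Y)$. The total failure probability is at most $2R\beta_0+\beta_0+6\alpha=\beta$. ∎

## D Omitted proofs from Section 5

**Proof of Lemma 5.2.** A nonempty subfamily of a rigid family is rigid. To see this, let $\nu$ satisfy the hypothesis of Definition 5.1 for a transversal $X'$ of the subfamily. Complete $X'$ to a transversal $X$ using points of $\nu$-mass zero. The hypothesis then holds for $X$, so $\nu(X')=\nu(X)\ge1/2$.

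We may therefore take a rigid family $I_1,\dots,I_p$ with $p=\min\{\lceil n\rceil,\lfloor L^{1/4}\rfloor\}$. Choose $M=\lfloor N/p\rfloor\ge N/(2p)$ points on each segment, and add arbitrary points to obtain a domain $\mathcal Y$ of size $N$. Let $f(T)$ be the lexicographically smallest record of $T$, with $f(\emptyset)$ arbitrary.

Pick each $x_i$ independently and uniformly from the $M$ points on $I_i$, and let $X=\{x_1,\dots,x_p\}$. Let $S_X$ contain $m=\lfloor\lambda/p\rfloor+1$ copies of each $x_i$. Since $|S_X|>\lambda$, the image is contained in $X$. By rigidity, an evaluator $\mathcal A$ has $\Pr[\mathcal A(S_X)\in X]\ge1/2$.

If the $m$ copies of $x_i$ are deleted, the output is independent of $x_i$, so it equals $x_i$ with probability at most $1/M$. Apply (A.1), average over $X$, and sum over $i$. This gives
$$\frac12\le pe^{\varepsilon m}\Big(\frac1M+\frac\delta\varepsilon\Big)\le e^{\varepsilon m}\,\frac{3p^2}L\le\frac{3e^{\varepsilon m}}{\sqrt L}.$$
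Using $\varepsilon\le1$ and $\ln L\ge12$, we conclude that
$$\lambda\ge p(m-1)\ge\frac p\varepsilon\Big(\frac{\ln L}2-\ln6-1\Big)\ge\frac{p\ln L}{4\varepsilon}.\qquad∎$$

**Tests.** In both constructions, the segments are indexed by words $a$ over $[q]=\{1,\dots,q\}$. Fix a transversal $X=\{x_a\}$ and a measure $\nu$ that satisfies the hypothesis of Definition 5.1. For a position $i$ and a set $J\subseteq[q]$, a point $y$ *passes the test* $(i,J)$ if
$$y\in\mathrm{CH}\{x_a:a_i\in J\}\ \cup\ \mathrm{CH}\{x_a:a_i\notin J\}.$$
We use *prefix tests*, with $J=[j]$, and *singleton tests*, with $J=\{j\}$.

A *batch* is a collection of $k-1$ tests of the same type at the same position. The sets $J$ of a batch divide $[q]$, and hence $X$, into at most $k$ classes. The union of the hulls of these classes is $k$-convex and contains $X$, and each of its points passes the whole batch. So $y\sim\nu$ passes any given batch with probability at least $1-\beta$.

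A *representation* of $y$ is an expression of $y$ as a convex combination of points of $X$ with positive weights.

**Proof of Lemma 5.3.** Let $b=\lfloor1/(4d\beta)\rfloor$, so that $q=(k-1)b$. Put $\sigma=1/(8q^3)$ and $\zeta=2q\sigma=1/(4q^2)$. For $a\in[q]^d$ and $z\in[0,1]$, define
$$u_i=\sum_{l\le i}a_l\sigma^{l-1}\quad(0\le i\le d),\qquad u=u_d+z\sigma^d,$$
$$x(a,z)=\big(u,\ 2u_1u-u_1^2,\ \dots,\ 2u_{d-1}u-u_{d-1}^2\big)\in\mathbb R^d.$$
For fixed $a$, these points form a segment. Summing a geometric series gives $0\le u-u_i\le\zeta\sigma^{i-1}$ for $i\ge1$. So different segments have disjoint ranges of first coordinates.

At each position, the $q$ prefix tests and the $q$ singleton tests form $2b$ batches. Hence $y\sim\nu$ passes all tests with probability at least $1-2db\beta\ge1/2$. We show that every such $y$ belongs to $X$.

For a word $w$ of length at most $d$, let $X_w$ consist of the points $x_a$ whose index begins with $w$. Say that $w$ *captures* $y$ if $y\in\mathrm{CH}(X)$ and every representation of $y$ uses only points of $X_w$. The empty word captures $y$, by the test $(1,[q])$.

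Suppose that a word $w$ of length $i-1$ captures $y$, where $1\le i\le d$. The number $u_{i-1}$ is the same for all points of $X_w$. The affine function
$$\xi(v)=(v_1-u_{i-1})/\sigma^{i-1}$$
maps the block $X_{wl}$ into $[l,l+\zeta]$, for each $l\in[q]$. Let $j$ be the least index with
$$y\in\mathrm{CH}(X_{w1}\cup\dots\cup X_{wj}).\tag{D.1}$$
Then we also have
$$y\in\mathrm{CH}(X_{wj}\cup\dots\cup X_{wq}).\tag{D.2}$$
This is immediate if $j=1$, and otherwise it follows from the test $(i,[j-1])$.

If $i=d$, the blocks are single points that lie in order on a line. Then (D.1) and (D.2) give $y=x_{wj}\in X$, as required.

If $i<d$, we show that $wj$ captures $y$. By (D.2), $\xi(y)\ge j$. Take a representation as in (D.1), and let $\omega$ be its weight outside $X_{wj}$. Then $\xi(y)\le j+\zeta-\omega$, so $\omega\le\zeta$.

Let $\kappa=u_{i-1}+j\sigma^{i-1}$, and consider the affine function
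$$h(v)=(v_{i+1}-2\kappa v_1+\kappa^2)/\sigma^{2i-2}.$$
On the block $X_{wl}$, it equals $(\xi-j)^2-(\xi-l)^2$. So $h$ vanishes on $X_{wj}$, and on the other blocks it takes values in $[1-2\zeta,q^2]\subseteq[1/2,q^2]$. The representation above gives $h(y)\le\zeta q^2=1/4$. Hence $y\notin\mathrm{CH}(X_w\setminus X_{wj})$.

The singleton test $(i,\{j\})$ now forces $y\in\mathrm{CH}(X_{wj})$. Therefore $h(y)=0$, and no representation of $y$ can use another block. So $wj$ captures $y$, and induction on $i$ finishes the proof. ∎

**Proof of Lemma 5.4.** If $d\le2$, use Lemma 5.3. There $q\ge\max\{2,k/(32\beta)\}$, so $q^6\ge k/\beta$.

Now let $d\ge3$. Set $p=\lfloor(d-1)/2\rfloor\ge d/4$, $b=\lfloor1/(16\beta)\rfloor$ and $q=1+(k-1)b$. Then $q\ge\max\{2,k/(64\beta)\}$, so $q^7\ge k/\beta$.

Take a maximal code $\mathcal C\subseteq[q]^p$ in which distinct words differ in more than $p/4$ positions. The binary entropy of $1/4$ is less than $5/6$, and $q-1\le(q/2)^2$. So a Hamming ball of radius $p/4$ has at most
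$$2^{5p/6}(q-1)^{p/4}\le q^{5p/6}$$
points. By maximality, $|\mathcal C|\ge q^{p/6}\ge(k/\beta)^{d/168}$.

To each $a\in\mathcal C$, assign the segment
$$\{(a_1,a_1^2,\dots,a_p,a_p^2,z):z\in[0,1]\},$$
padded with a zero coordinate if $d$ is even. These segments are disjoint.

Call a position $i$ *good* for $y$ if $y$ passes the prefix tests $(i,[j])$ for $j=1,\dots,q-1$. These tests form $b$ batches, so each position is bad with probability at most $b\beta\le1/16$. By Markov's inequality, with probability at least $3/4$ at most $p/4$ positions are bad. Fix such a $y$. It has a good position, so $y\in\mathrm{CH}(X)$.

Let $i$ be good, and let $j$ be least with $y\in\mathrm{CH}\{x_a:a_i\le j\}$. As in (D.2), we also have $y\in\mathrm{CH}\{x_a:a_i\ge j\}$. Hence $y_{2i-1}=j$. A representation over $\{x_a:a_i\le j\}$ can then use only words with $a_i=j$, so $y_{2i}=j^2$.

The affine function $v\mapsto v_{2i}-2jv_{2i-1}+j^2$ therefore vanishes at $y$, and it equals $(a_i-j)^2$ at $x_a$. So every representation of $y$ uses only words with $a_i=j$.

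Thus the words in a representation of $y$ agree at all good positions, and they differ in at most $p/4$ positions. By the choice of $\mathcal C$, the representation uses a single word, so $y\in X$. This proves that $\nu(X)\ge3/4$. ∎
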